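# Topic Discovery in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the separability condition, topics correspond to extreme points of a cloud of word vectors. Known algorithms with guarantees either compare all pairs of words or spend time at least proportional to the number of topics $K$ on each word. We show that neither is necessary when the topic weights have full rank. From an exact word-by-document matrix $A$, polylogarithmically many data-dependent random projections find all novel words in $\tilde O(\mathrm{nnz}(A)+K^\omega)$ operations, with no margin or conditioning assumption. From sampled documents, we estimate the topics with polylogarithmic work per token, for every $K$. When topics are balanced and novel words carry a constant share of each, the running time for two-word documents matches, up to logarithms, the number of documents that any estimator needs. Without full rank, novel word detection requires nearly quadratic time under the Strong Exponential Time Hypothesis.

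## 1. Introduction

A topic model describes $M$ documents, each containing $N\ge2$ words from a vocabulary of size $W$. The columns of a $W\times K$ matrix $\beta$ are the word distributions of $K$ topics. Each document independently draws a weight vector $\theta$ from an unknown prior on the simplex, and then draws its words independently from $\beta\theta$. The vectors $\beta\theta$ are the columns of a $W\times M$ matrix $A$. We write

$$a=\mathbb E\theta,\qquad R=\mathbb E\theta\theta^\top,\qquad \mu=\beta a,\qquad B_{ik}=\beta_{ik}a_k/\mu_i .$$

Thus $\mu_i$ is the frequency of word $i$, and the row $B_i$ is the distribution of the topic given that word. Normalizing the columns of $\mathrm{diag}(\mu)B$ returns $\beta$.

**Definition 1 (Separability).** Word $i$ is *novel* for topic $k$ if $B_i=e_k$. The model is *separable* if every topic has a novel word.

Ding, Rohban, Ishwar and Saligrama (2013) proposed to find novel words by projecting cross-document frequency patterns. Their data-dependent projection algorithm (DDP) is consistent and takes $O(MN^2+W^2)$ time. Their random projection algorithms are faster, and one of them has a cost independent of $K$, but they were given without guarantees. This leaves a basic question: can topics be discovered, provably, in about the time it takes to read the corpus?

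We prove three results on this question.

1. **Exact data.** Given $A$ of rank $K$, all novel words can be found in $\tilde O(\mathrm{nnz}(A)+K^\omega)$ operations (Theorem 1). Up to logarithms, this is the best known bound for computing the rank of a general matrix.
2. **Sampled documents.** The matrix $B$ can be estimated entrywise in $\tilde O(MN)$ time (Theorem 2). For words of comparable frequency and constant conditioning and accuracy parameters, $\tilde O(W)$ total time suffices for every $K\le W$.
3. **Degenerate models.** If $R$ may be singular, detection needs $W^{2-o(1)}$ time under a standard hypothesis, even when the diagonal dominance condition used by DDP holds (Theorem 3).

Here $\mathrm{nnz}$ counts nonzero entries, and $\omega>2$ is any achievable matrix multiplication exponent. Real arithmetic, square roots and random draws have unit cost. We let $L$ be a large constant multiple of the logarithm of all size, accuracy and confidence parameters, and $\tilde O$ hides powers of $L$. "With high probability" means with failure probability $e^{-\Omega(L)}$, which is small enough for all our union bounds.

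## 2. Related Work

Separability goes back to Donoho and Stodden (2003). Arora et al. (2012a, 2012b) showed that it makes nonnegative factorization and topic modeling tractable. The anchor-finding algorithm of Arora et al. (2013) takes $O(MN^2+W^2+WK/\epsilon^2)$ time. Successive projection (Gillis and Vavasis, 2014) makes $K$ passes over the matrix. Ding, Ishwar and Saligrama (2015) proved consistency for random projections of the co-occurrence matrix. Each projection there nominates one extreme point, so at least $K$ are needed.

The estimators of Bing et al. (2020) and Ke and Wang (2024) attain minimax rates, but they form the co-occurrence matrix or $K$ singular vectors. The closest work on running time is that of Bakshi et al. (2021). They approximate a latent simplex in input-sparsity time plus $(W+M)\,\mathrm{poly}(K)$, under separation and spectral assumptions. Samplers such as LightLDA (Yuan et al., 2015) take constant amortized time per token in each sweep, with no recovery guarantee.

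We borrow several tools. Enclosing ellipsoids were used for separable factorization by Mizutani (2014) and Gillis and Vavasis (2015). Our reweighting iteration and its convexity analysis are from Cohen et al. (2019). Our convex hull test is a local version of the "robust loner" test of Arora et al. (2012a). Filtering a few random vectors in place of an eigendecomposition is the idea of compressive spectral clustering (Tremblay et al., 2016). We also use hyperplane hashing (Charikar, 2002) and CountSketch (Charikar et al., 2002).

**Major Differences:** Earlier projection methods use only the largest and smallest value in each projection. We use every projected value, so a few projections serve all topics at once. Each word is then compared with a short list of other words. Hashing supplies the lists for exact data, and the documents supply them for sampled data. To our knowledge, Theorem 2 is the first recovery guarantee for separable topic models whose cost per word does not grow polynomially with $K$.

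**Organization:** Section 3 gives the geometry, Section 4 the algorithms, and Section 5 the guarantees. Full proofs of the theorems are in the Supplementary Materials.

## 3. Topic Geometry

Let $\tilde A$ be $A$ with its rows normalized to sum to one. As Ding et al. (2013) observed, $\tilde A=B\Theta$, where the rows of $\Theta$ are the patterns of the novel words. In this exact setting, $B$ is defined using the corpus average of the weights in place of $a$.

DDP relies on each extreme point maximizing the projection along its own direction. The next proposition shows that a suitable reweighting gives half of the extreme points this property, whatever $\Theta$ is.

**Proposition 1.** *Let $B$ have nonnegative rows of sum at most one, among them $e_1,\dots,e_K$. For positive weights $w$, put*

$$G=B^\top\mathrm{diag}(w)B,\qquad y_i=G^{-1/2}B_i^\top,\qquad v_k=G^{-1/2}e_k.$$

*Suppose that $\sum_iw_i\le e^{\xi}K$ and $\|y_i\|^2\le e^{2\xi}$ for all $i$, where $\xi\le 1/10$. Then at least half of the topics $k$ satisfy $|\langle v_k,y_i\rangle-B_{ik}|\le4\sqrt\xi$ for all $i$.*

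**Proof.** We have $\operatorname{tr}G\le e^\xi K$ and $\operatorname{tr}G^{-1}=\sum_k\|v_k\|^2\le e^{2\xi}K$. Hence

$$\sum_k\|G^{1/2}e_k-v_k\|^2=\operatorname{tr}G+\operatorname{tr}G^{-1}-2K\le4\xi K .$$

At least half of the terms are at most $8\xi$. The claim follows from $\langle G^{1/2}e_k,y_i\rangle=B_{ik}$ and Cauchy–Schwarz. ∎

For sampled documents we make two assumptions, with known parameters $a_\vee,\lambda,p,\eta\in(0,1]$.

**(S)** Every $a_k\le a_\vee$. The set $\mathcal C_k$ of novel words of topic $k$ with $\mu_i\ge\eta$ has total frequency at least $p\,a_\vee$.

**(P1)** $R\succeq\lambda a_\vee I$.

For equally prevalent topics, $p$ is the share of each topic carried by its frequent novel words. A symmetric Dirichlet prior with total concentration $\alpha_0$ has $a_\vee=1/K$ and $\lambda=1/(1+\alpha_0)$. In general $pa_\vee\le a_k\le a_\vee$, $a_\vee\ge\eta$ and $a_\vee\ge1/K$. Put

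$$N'=\lfloor N/2\rfloor,\qquad n_0=\frac1{N'\eta}+\frac1{pa_\vee}.$$

Split a document into $N'$ disjoint pairs of tokens. Call the second word in a pair a *partner* of the first. The next proposition says that a word's partners include novel words of all its important topics.

**Proposition 2.** *Assume (S) and (P1). With high probability, in $O(Ln_0/(\lambda\tau p))$ documents, every word $i$ with $\mu_i\ge\eta/4$ has at least $L$ partners in $\mathcal C_k$, counted with multiplicity, for every $k$ with $B_{ik}\ge\tau$.*

**Proof.** Given $\theta$, a pair lies in $\{i\}\times\mathcal C_k$ with probability at least $\beta_{ik}p\,\theta_k^2\ge\eta\tau p\,\theta_k^2/(4a_\vee)$. So the document contains such a pair with probability at least

$$\tfrac12\,\theta_k^2\min\{1,\,N'\eta\tau p/(4a_\vee)\}.$$

Since $\mathbb E\theta_k^2\ge\lambda a_\vee$, the unconditional probability is at least $\lambda\tau p/(8n_0)$. Apply the Chernoff bound and a union bound. ∎

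Sampling noise must be removed from the projections. Let $\tilde X$ be the row-normalized matrix of observed frequencies. For fixed $N$, the limit of $M\tilde X\tilde X^\top$ dominates $\mathrm{diag}(1/(N\mu_i))$ and is therefore positive definite. Hence every word, novel or not, maximizes an isotropic projection of $\tilde X$ with positive limiting probability. Algorithm 2 below removes this noise.

## 4. Proposed Algorithm

We follow three steps: novel word detection, novel word clustering and topic matrix estimation.

### 4.1 Novel Word Detection

**A. Exact word distributions.** Keep $K$ linearly independent columns of $\tilde A$. Set $\gamma_0=1/(4L^2)$ and $\xi=\gamma_0^2/16$. A *sketch* for weights $w$ projects the rows of $\tilde A$ along $d=\Theta(L/\xi^2)$ Gaussian directions, with covariance close to $(\tilde A^\top\mathrm{diag}(w)\tilde A)^{-1}$. We write $Y_i\in\mathbb R^d$ for the projections of row $i$, divided by $\sqrt d$.

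> **Algorithm 1 (Detection from exact data).** Repeat until $K$ topics are found:
>
> 1. Restrict all directions to be orthogonal to the rows already found. Set aside words whose projections vanish.
> 2. Start from $w^{(1)}_i=1/W$. For $t=1,\dots,T_0=\lceil(1+\ln W)/\xi\rceil$, take a sketch for $w^{(t)}$ and set $w_i^{(t+1)}=w_i^{(t)}\|Y_i\|^2$.
> 3. Take a sketch $Y$ for the average $\bar w$ of $w^{(1)},\dots,w^{(T_0)}$. Insert the words into $L$ hash tables, each keyed by the signs of $L$ independent Gaussian projections of $Y_i$.
> 4. While some unmarked $j$ has $\|Y_j\|^2\ge1-2\gamma_0$, scan the $L$ buckets containing $j$. Output a scanned word $i$ that maximizes $\langle Y_j,Y_i\rangle$, and mark every scanned word.

**B. Sampled documents.** Every step below reads new documents. For a target accuracy $\epsilon$, set

$$\Delta=p/1000,\qquad\gamma=\Delta\sqrt p/300,\qquad\epsilon_0=\min\{\epsilon/500,\;p^2/10^7\}.$$

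First compute frequency estimates $\hat\mu$ (Section A.2), and restrict all vectors to $\Omega=\{i:\hat\mu_i\ge\eta/2\}$. Let $D=\mathrm{diag}(\hat\mu)/a_\vee$. Let $X_m$ and $X'_m$ be the empirical word distributions of two disjoint sets of $N'$ tokens in document $m$.

A family of disjoint subsets of $\Omega$ defines an *averaging operator* $U$. It replaces a vector by its $\hat\mu$-weighted mean on each subset, and by zero elsewhere. The family of all singletons gives $U=I$.

> **Algorithm 2 (Projection).** Input: $U$, the vector $Ux$, and a noise level $\sigma\le1$.
>
> Set $g=0$, $\;T=\big\lceil\frac{16}{\lambda p}\ln\frac{12\cdot10^4}{p\sigma\epsilon}\big\rceil$ and $n=\lceil3200\,Tn_0/(p^3\sigma^2)\rceil$.
>
> Repeat $T$ times: compute $f=Ux-Ug$, read $n$ new documents, and update
> $$g\leftarrow g+\frac1{2n}\,\mathrm{diag}(\hat\mu)^{-1}\sum_{m=1}^nX_m\langle X'_m,f\rangle .$$
> Return $g$.

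Each document costs one sparse inner product and one sparse addition. With $U=I$, the output approximates the projection of $x$ onto the column space of $B$.

> **Algorithm 3 (Detection from documents).**
>
> 1. Draw $x^{(0)}\sim\mathcal N(0,D^{-1})$. Apply Algorithm 2 to it $j_*=1+\lceil\log_2(a_\vee/\eta)\rceil$ times in succession, with $U=I$ and $\sigma=\gamma p/(j_*L^2)$. Do this $L$ times from the same $x^{(0)}$, and take coordinatewise medians.
> 2. Perform step 1 independently $d=\Theta(L/(p^2\gamma^4))$ times. Let $Y_i\in\mathbb R^d$ list the results for word $i$, divided by $\sqrt d$.
> 3. Collect partners as in Proposition 2, with $\tau=p\gamma^2/4$.
> 4. For each $i\in\Omega$, take the convex hull of $0$ and the vectors $Y_j$ of its partners $j\in\Omega$ with $\|Y_j-Y_i\|\ge\Delta/4$. Compute the distance from $Y_i$ to this hull to within $\gamma$. Keep $i$ if the result exceeds $5\gamma$.

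### 4.2 Novel Word Clustering

Collect new partners with $\tau=1/2$. Join each kept word $i$ to every kept partner $j$ with $\|Y_i-Y_j\|\le0.3$. The connected components are the clusters $S_1,S_2,\dots$, and their number is the estimate of $K$.

### 4.3 Topic Matrix Estimation

We obtain all regression coefficients from one set of random sign vectors.

> **Algorithm 4 (Coefficients).** Input: clusters $S_k$ and a list of pairs $(i,k)$.
>
> 1. Take $2^\ell=\Theta(\epsilon^{-2})$. For each $k$, draw a uniform sign $s_k$ and a uniform $h_k\in\{0,1\}^\ell$.
> 2. For each $r\in\{0,1\}^\ell$, put $z^r_k=s_k(-1)^{\langle r,h_k\rangle}$. Run Algorithm 2 with $\sigma=1$, with the averaging operator $U$ of the clusters, and with $Ux$ equal to $z^r_k$ on $S_k$. Call the output $g^r$.
> 3. Score each listed pair by $2^{-\ell}\sum_rz^r_kg^r_i$, using one fast Walsh–Hadamard transform per word.
> 4. Return the median score over $L$ repetitions.

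Run Algorithm 4 on the pairs $(i,k)$ with $i\in S_k$. In each cluster, retain the words whose score is within $6\epsilon/500$ of the largest.

Then collect new partners with $\tau=\epsilon/2$. Run Algorithm 4 with the refined clusters, on the pairs $(i,k)$ for which $i$ has a partner in $S_k$. Let $\hat B_{ik}$ be the score if it is at least $\epsilon/2$. All other entries of $\hat B$ are zero.

## 5. Statistical and Computational Complexity Analysis

### 5.1 Exact Word Distributions

**Theorem 1.** *Suppose the rows of $\tilde A$ lie in the convex hull of $K$ linearly independent rows of $\tilde A$, with $K$ unknown. With high probability, Algorithm 1 finds those $K$ rows. It uses $L^{O(1)}$ projections and $\tilde O(\mathrm{nnz}(A)+K^\omega)$ operations. All novel words can be listed and grouped by topic within the same bound.*

*Proof Sketch.* Step 2 produces weights to which Proposition 1 applies. Step 4 outputs only true extreme points, and it finds at least half of those remaining. It scans each bucket at most once. See Section A.1. ∎

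Non-novel words may be arbitrarily close to novel ones, and $\Theta$ may be arbitrarily ill-conditioned.

### 5.2 Sampled Documents

**Theorem 2.** *Assume (S) and (P1), and let $\epsilon,\delta\in(0,1)$. For an absolute constant $c$, the algorithm of Sections 4.1B–4.3 uses at most*

$$M=\tilde O\!\left(\frac{1}{p^{c}\lambda^2\epsilon^2}\Big(K+\frac1{N\eta}\Big)\right)$$

*documents and $\tilde O(MN)$ time. With probability at least $1-\delta$, it returns $K$ and a sparse matrix $\hat B$ such that, after a permutation of the columns,*

$$|\hat B_{ik}-B_{ik}|\le\epsilon\quad\text{for all }k\text{ and all }i\text{ with }\mu_i\ge\eta .$$

*Moreover, $\hat B_{ik}=0$ whenever $B_{ik}=0$. If all $\mu_i\ge\eta$, then:*

*(a) If each non-novel word has $\max_kB_{ik}<1-2\epsilon$, the novel words of topic $k$ are exactly those with $\hat B_{ik}\ge1-\epsilon$.*

*(b) If each word belongs to at most $s$ topics, the column normalization $\hat\beta$ of $\mathrm{diag}(\hat\mu)\hat B$ satisfies $\sum_ka_k\|\hat\beta_{\cdot k}-\beta_{\cdot k}\|_1\le3s\epsilon$.*

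*Proof Sketch.* We bound the noise of Algorithm 2 in the semidefinite order, separating word-level noise from topic-level noise. This controls every coordinate without losing a factor of $K$. The vectors $Y_i$ then reproduce the geometry of the rows $B_i$, and Proposition 2 makes the convex hull test local. See Sections A.2–A.6. ∎

For constant $p$, the bound is optimal for short documents.

**Proposition 3.** *Let $N=2$, let $K$ be even, and let $\eta\le1/(2K)$ and $\epsilon\le1/6$. Any estimator that attains the entrywise guarantee of Theorem 2 with probability $2/3$, on all models with $a_\vee=1/K$ and $p=1/2$, needs $\Omega(1/(\eta\lambda^2\epsilon^2))$ documents.*

On this class, the total running time in Theorem 2 is $\tilde O(1/(\eta\lambda^2\epsilon^2))$.

### 5.3 Degenerate Models

Ding et al. (2013) also consider corpora whose rank is smaller than the number of topics. Besides full rank, their analysis of DDP uses the condition

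**(P2)** $\;R_{kk}/a_k^2-R_{kl}/(a_ka_l)\ge\zeta$ for all $k\ne l$.

The Orthogonal Vectors hypothesis concerns two families $\mathcal X,\mathcal Y$ of $n$ subsets of $[d]$. It states that, for every $c>0$, no randomized algorithm decides in time $n^{2-c}d^{O(1)}$ whether some $x\in\mathcal X$ is contained in some $y\in\mathcal Y$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 3.** *Consider models with $\operatorname{rank}R\le r$ that satisfy (S) and (P2), with $p,\zeta\ge r^{-2}$ and all $\mu_i\ge\eta\ge1/(rW)$, and in which every non-novel word has $\max_kB_{ik}\le1/2$. Under the Orthogonal Vectors hypothesis, for every $c>0$, no algorithm finds their novel words with probability $2/3$ in time $W^{2-c}r^{O(1)}$. This holds even if it may request any number of documents of any length.*

*Proof Sketch.* We encode sets as cross-document support patterns, so that the word for $y$ is non-novel exactly when $y$ contains some $x$. See Section A.8. ∎

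## 6. Conclusion and Discussion

| Method | Data | Time | Guarantee |
|---|---|---|---|
| Successive projection | exact | $K$ passes over $A$ | full rank |
| **Theorem 1** | exact | $\tilde O(\mathrm{nnz}(A)+K^\omega)$ | full rank |
| DDP | sampled | $O(MN^2+W^2)$ | (P1), (P2) |
| Binning (Ding et al., 2013) | sampled | $O(MN+\sqrt M\,W)$ | none |
| Arora et al. (2013) | sampled | $O(MN^2+W^2+WK/\epsilon^2)$ | full rank |
| **Theorem 2** | sampled | $\tilde O(MN)$ | (S), (P1) |

The times in the table are for detection, except that Theorem 2 includes estimation. Well-conditioned topic weights make nearly linear time possible, and Theorem 3 shows that diagonal dominance cannot replace them.

Some limitations remain. Theorem 1 assumes exact data and arithmetic. The exponent of $p$ in Theorem 2 is large and unoptimized, so that theorem is strongest when topics are roughly balanced and novel words are not scarce. We prove optimality in $\lambda$ only for $N=2$. Longer documents may allow a better dependence.

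# Supplementary Materials

## A. Proofs

### A.1 Proof of Theorem 1

We use two published results.

- The rank $K$ of a matrix, and $K$ independent columns, can be found with high probability in $\tilde O(\mathrm{nnz}+K^\omega)$ operations (Cheung et al., 2013).
- There is a random matrix with $\tilde O(K/\xi^2)$ rows and $\tilde O(1/\xi)$ nonzeros per column that, with high probability, preserves all squared norms in a fixed $K$-dimensional subspace within a factor $1\pm\xi/10$ (Cohen, 2016).

**Sketches.** After the first result is applied, $\tilde A=B\Theta$ with $\Theta$ square and invertible. Suppose $K'$ topics remain. Let the columns of $Z_0$ be a basis for the null space of the rows already found. Then $\tilde AZ_0=B'\Theta'$, where $B'$ consists of the remaining columns of $B$ and $\Theta'$ is invertible. Discard the zero rows of $B'$, and use the notation of Proposition 1 for $B'$.

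To take a sketch, apply the sparse embedding to $\mathrm{diag}(w)^{1/2}\tilde A$ and multiply by $Z_0$. Form the Gram matrix $\hat G$ of the result, and draw directions from $Z_0\,\mathcal N(0,\hat G^{-1})$. The dense operations cost $\tilde O(K^\omega)$, and each projection costs $O(\mathrm{nnz}(A))$.

The sketch equals $B'Z$ for a matrix $Z$ with independent nondegenerate Gaussian columns. By the embedding guarantee and Gaussian concentration, with high probability

$$\|Y_i\|^2=e^{\pm\xi}\|y_i\|^2,\qquad|\langle Y_i,Y_j\rangle-\langle y_i,y_j\rangle|\le\xi\|y_i\|\|y_j\|\quad\text{for all }i,j.$$

**Weights.** Write $\psi_i(w)=\|y_i\|^2$. The leverage scores $w_i\psi_i(w)$ are at most one and sum to $K'$. Hence $\sum_i\bar w_i\le e^\xi K'$ and $w_i^{(T_0+1)}\le e^\xi$.

The function $1/\psi_i(w)=\min\{z^\top Gz:B'_iz=1\}$ is positive and concave in $w$, so $\ln\psi_i$ is convex. Therefore

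$$\ln\psi_i(\bar w)\le\frac1{T_0}\sum_t\ln\psi_i(w^{(t)})\le\xi+\frac1{T_0}\ln\frac{w_i^{(T_0+1)}}{w_i^{(1)}}\le2\xi .$$

So Proposition 1 applies, with $4\sqrt\xi=\gamma_0$. In the final sketch, every $\|Y_i\|^2\le1+2\gamma_0$. At least half of the remaining topics $k$ are *good*, meaning that the rows of $Z$ satisfy

$$|\langle Z_k,Z_l\rangle-\mathbf 1_{k=l}|\le2\gamma_0\quad\text{for all }l.$$

**Hashing.** Two vectors at angle $\varphi$ share a key with probability $(1-\varphi/\pi)^L$. This is at least $1/2$ when $\varphi\le\pi\sqrt{\gamma_0}$. So with high probability every such pair collides in some table, and no pair at angle above $1/10$ collides in any table.

**Every output is novel.** Let $\|Y_j\|^2\ge1-2\gamma_0$. If $\langle Y_j,Y_i\rangle\ge\|Y_j\|^2$, the angle between these vectors has

$$\cos\varphi\ge\|Y_j\|/\|Y_i\|\ge\sqrt{1-4\gamma_0}.$$

Thus $\varphi\le\pi\sqrt{\gamma_0}$, and $i$ is scanned. The output therefore maximizes $\langle Y_j,Y_i\rangle=\sum_lB'_{il}\langle Y_j,Z_l\rangle$ over all words.

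The numbers $\langle Y_j,Z_l\rangle$ are almost surely distinct, since their differences are nonzero polynomials in $Z$. The largest of them is positive. So every maximizing row $B'_i$ is a unit vector.

**Every good topic is found.** A novel word of a good topic $k$ has squared norm at least $1-2\gamma_0$. It is therefore marked eventually, during the scan for some $j$ at angle at most $1/10$ from it. With $u=Y_j/\|Y_j\|$, we have $\langle u,Z_k\rangle\ge0.8$ and $\langle u,Z_l\rangle\le0.2$ for $l\ne k$. So this scan outputs a novel word of topic $k$.

**Cost.** There are at most $1+\log_2K$ rounds. After a bucket is scanned all its words are marked, so it is not scanned again in that round. Hashing and scanning thus cost $\tilde O(W)$, and $W\le\mathrm{nnz}(A)$. Sorting one further Gaussian projection of $\tilde A$ identifies equal rows almost surely. This removes duplicate outputs and groups the novel words. ∎

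### A.2 Word Frequencies and Notation

For $q=\beta\theta$, we have $q_i/\mu_i=\sum_kB_{ik}\theta_k/a_k\le1/(pa_\vee)$. Also

$$\mathbb E[X_mX_m^\top\mid\theta]\preceq\mathrm{diag}(q)/N'+qq^\top,\qquad Q:=\mathbb Eqq^\top\preceq\mathrm{diag}(\mu).\tag{1}$$

So the $i$th coordinate of $X_m$ has variance at most $n_0\max(\mu_i,\eta)^2$. Median-of-means on $O(Ln_0/\epsilon_0^2)$ documents gives $|\hat\mu_i-\mu_i|\le\epsilon_0\max(\mu_i,\eta)/8$ for all $i$, with high probability.

We condition on this event. Then $\Omega$ contains every word with $\mu_i\ge\eta$. Every $i\in\Omega$ has $\mu_i\ge\eta/4$ and $|\mu_i/\hat\mu_i-1|\le\epsilon_0$. In particular $|\Omega|\le4/\eta$.

From now on, word indices range over $\Omega$. Define

$$\tilde B_i=\frac{\mu_i}{\hat\mu_i}B_i,\qquad\bar R=a_\vee\,\mathrm{diag}(a)^{-1}R\,\mathrm{diag}(a)^{-1},\qquad P=\tfrac12\mathrm{diag}(\hat\mu)^{-1}Q=\tfrac12\tilde B\bar R\tilde B^\top D .$$

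By (P1) and $R\preceq\mathrm{diag}(a)$, we have $\lambda I\preceq\bar R\preceq I/p$. In the inner product given by $D$, the operator $P$ is self-adjoint with spectrum in $[0,1]$, and every averaging operator is an orthogonal projection.

Put $G_U=\tilde B^\top DU\tilde B$. The nonnegative matrix $G_I$ has row sums at most $2$, so $G_U\preceq G_I\preceq2I$. The words in the sets $\mathcal C_k$ give $G_I\succeq(p/2)I$. Finally, let

$$\Pi_U=\tilde BG_U^{-1}\tilde B^\top DU,\qquad\rho=\eta/a_\vee,\qquad\Sigma_u=uD^{-1}+\tilde B\tilde B^\top .$$

The diagonal entries of $\Sigma_\rho$ are at most $6$. For a random vector $x$, write $\mathsf M(x)=\mathbb Exx^\top$.

### A.3 Accuracy of the Projection

**Lemma 1.** *Suppose $G_U\succeq(p/8)I$. Let $x$ be independent of the documents read, with $\mathsf M(x)\preceq\Sigma_u$ for some $u\in[\rho,1]$. Then Algorithm 2 returns $\Pi_Ux+b+e$, where $b$ is a fixed linear function of $x$, $\;\mathbb E[e\mid x]=0$, and*

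$$\mathsf M(b)\preceq(\sigma\epsilon/10^4)^2\,\Sigma_u,\qquad\mathsf M(e)\preceq\sigma^2\Sigma_u .$$

*It reads $\tilde O(n_0/(p^5\lambda^2\sigma^2))$ documents and does $\tilde O(1)$ work per token.*

The output is linear in $x$, so the bounds scale with any constant placed in front of $\Sigma_u$.

**Proof.** *Mean dynamics.* Write $G=G_U$ and $\Psi=G^{-1}\tilde B^\top DU$. Then $\Psi\tilde B=I$, $\;\Psi D^{-1}\Psi^\top=G^{-1}$ and $PU=\tilde B(\bar RG/2)\Psi$. It follows that

$$\Phi_t:=(I-PU)^t=I-\tilde BF_t\Psi,\qquad F_t=I-(I-\bar RG/2)^t .$$

The symmetric matrix $G^{1/2}\bar RG^{1/2}/2$ has eigenvalues at least $\lambda p/16$. They are also eigenvalues of $PU$, so they are at most $1$. Conjugating by $G^{1/2}$ gives

$$F_tG^{-1}F_t^\top\preceq G^{-1}\preceq\frac8pI,\qquad\|I-F_t\|^2\le\frac{16}p\,e^{-\lambda pt/8}.$$

Hence $\Phi_tD^{-1}\Phi_t^\top\preceq2D^{-1}+(16/p)\tilde B\tilde B^\top$. Together with $\Phi_t\tilde B=\tilde B(I-F_t)$, this gives

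$$\Phi_t\Sigma_u\Phi_t^\top\preceq(32/p)\,\Sigma_u .\tag{2}$$

*Noise in one step.* Let $\hat P$ be the random operator applied to $f$ in one step, so that $\mathbb E\hat P=P$. Suppose $r$ is independent of that step's documents and $\mathsf M(r)\preceq\Sigma_u$. We have $UD^{-1}U^\top\preceq D^{-1}$, and the rows of $U\tilde B$ have $\ell_1$ norm at most $2$. So by (1), for every $\theta$,

$$\mathbb E[\langle X_m',Ur\rangle^2\mid\theta]\le ua_\vee\sum_i\frac{q_i/N'+q_i^2}{\hat\mu_i}+4\le2ua_\vee n_0+4 .$$

Given $\theta$, the vectors $X_m$ and $X'_m$ are independent. Applying (1) again,

$$\mathsf M\big((\hat P-P)Ur\big)\preceq\frac{2ua_\vee n_0+4}{4n}\left(\frac{2D^{-1}}{N'a_\vee}+\frac{\tilde B\tilde B^\top}{pa_\vee}\right)\preceq\frac{3n_0}{pn}\,\Sigma_u .\tag{3}$$

The last step uses $1/(n_0N'a_\vee)\le\rho\le u\le1$ and $1/(n_0pa_\vee)\le1$.

*Accumulation.* Let $g_t$ be the value of $g$ after $t$ steps. Put $r_t=x-g_t$ and $e_t=(\hat P_t-P)Ur_t$. Then

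$$r_t=\Phi_tx-\sum_{s<t}\Phi_{t-1-s}e_s .$$

Given $x$, the $e_s$ are martingale differences, so the second moments of these terms add.

Suppose $\mathsf M(r_s)\preceq(33/p)\Sigma_u$ for all $s<t$. By (2) and (3), the sum has second moment at most

$$T\cdot\frac{32}p\cdot\frac{3n_0}{pn}\cdot\frac{33}p\,\Sigma_u\preceq\sigma^2\Sigma_u .$$

So $\mathsf M(r_t)\preceq(33/p)\Sigma_u$, which closes the induction.

Let $e$ be the sum at $t=T$, and let $b=-\tilde B(I-F_T)\Psi x$. Then $g_T=\Pi_Ux+b+e$. Since $\mathsf M(\Psi x)\preceq(9/p)I$, we get $\mathsf M(b)\preceq(144/p^2)e^{-\lambda pT/8}\tilde B\tilde B^\top$. The choice of $T$ gives the stated bound.

Each step touches $nN$ tokens and $|\Omega|\le4/\eta=O(nN)$ coordinates, which proves the claim about cost. ∎

### A.4 Geometry of the Sketch

**Lemma 2.** *With high probability, the vectors $Y_i$ of Algorithm 3 satisfy, for all $\alpha$ with $\|\alpha\|_1\le2$,*

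$$\tfrac12\Big\|\sum_i\alpha_iB_i\Big\|_2-\gamma\;\le\;\Big\|\sum_i\alpha_iY_i\Big\|_2\;\le\;\frac2{\sqrt p}\Big\|\sum_i\alpha_iB_i\Big\|_2+\gamma .\tag{4}$$

**Proof.** Write $\Pi=\Pi_I$. Let $x^{(j)}$ be the vector after $j$ applications of Algorithm 2, and write $x^{(j+1)}=\Pi x^{(j)}+\nu_j$. For $j\ge1$,

$$x^{(j)}-\Pi x^{(0)}=\nu_{j-1}+\sum_{l<j-1}\Pi\nu_l .\tag{5}$$

Put $u_j=\max(2^{-j},\rho)$. We claim that $\mathsf M(x^{(j)})\preceq(6/p)\Sigma_{u_j}$. This is clear for $j=0$.

If the claim holds for all $l<j$, Lemma 1 gives $\mathsf M(\nu_l)\preceq(12\sigma^2/p)\Sigma_{u_l}$. We have $\Pi\Sigma_{u_l}\Pi^\top\preceq(3/p)\tilde B\tilde B^\top$ and $\Sigma_{u_{j-1}}\preceq2\Sigma_{u_j}$. By Cauchy–Schwarz, (5) has second moment at most $(36j^2\sigma^2/p^2)\Sigma_{u_j}$. Since $\mathsf M(\Pi x^{(0)})\preceq(2/p)\tilde B\tilde B^\top$ and $\sigma\le p/(6j_*)$, the claim follows for $j$.

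At $j=j_*$ we have $u_j=\rho$. So each coordinate of (5) has mean square at most $216\gamma^2/L^4$. Its conditional mean square, given $x^{(0)}$, is a positive semidefinite quadratic form in a Gaussian vector. With high probability such a form is at most $O(L)$ times its mean. Chebyshev's inequality and the median then give error at most $\gamma/8$ in every coordinate, with high probability.

Now $\Pi x^{(0)}=\tilde Bz$ with $z\sim\mathcal N(0,G_I^{-1})$. Let $Z$ be the $K\times d$ matrix of these vectors, divided by $\sqrt d$. Since $\frac12I\preceq G_I^{-1}\preceq\frac2pI$, Gaussian concentration shows that $ZZ^\top$ is entrywise within $\gamma^2/16$ of $G_I^{-1}$, with high probability. Hence, for every row vector $v$ with $\|v\|_1\le2$,

$$\Big|\,\|vZ\|-(vG_I^{-1}v^\top)^{1/2}\Big|\le\gamma/2.$$

Also $\|Y_i-B_iZ\|\le\gamma/8+2\epsilon_0/\sqrt p\le\gamma/4$. These two bounds give (4). ∎

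### A.5 Detection and Clustering

**Lemma 3.** *With high probability there are exactly $K$ clusters. After relabeling, $\mathcal C_k\subseteq S_k$, and $B_{ik}\ge1-\Delta$ for all $i\in S_k$.*

**Proof.** *Novel words are kept.* Let $B_i=e_k$, and suppose $\|Y_j-Y_i\|\ge\Delta/4$. By (4), $\|B_j-e_k\|_2\ge(\Delta/4-\gamma)\sqrt p/2$. Since $\|B_j-e_k\|_2\le\sqrt2(1-B_{jk})$, we get $B_{jk}\le1-20\gamma$. The same bound holds for the $k$th coordinate of any convex combination of such rows and $0$. By (4), the distance in step 4 is at least $9\gamma$.

*Mixed words are rejected.* Let $\max_kB_{ik}<1-\Delta$. By (4), every novel word $j\in\Omega$ has $\|Y_j-Y_i\|\ge\Delta/2-\gamma\ge\Delta/4$. By Proposition 2, word $i$ has a partner $j_k\in\mathcal C_k$ whenever $B_{ik}\ge\tau$. So the point $\sum_{k:B_{ik}\ge\tau}B_{ik}Y_{j_k}$ lies in the hull. The omitted entries of $B_i$ have $\ell_2$ norm at most $\sqrt\tau$. By (4), the distance is at most $2\sqrt{\tau/p}+\gamma=2\gamma$.

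*Clusters are correct.* Each kept word has a dominant topic, of weight at least $1-\Delta$. By (4), two kept words are at distance below $0.1$ if their dominant topics agree, and above $0.5$ otherwise. So no edge joins different topics.

It remains to show that the kept words of each topic $k$ are connected. By Proposition 2, each of them has at least $L$ partners in $\mathcal C_k$. Condition on the document weights, on the first word of each pair, and on which set $\mathcal C_l$, if any, contains each second word. The partners in $\mathcal C_k$ are then independent draws from one distribution on $\mathcal C_k$.

If the graph of topic $k$ is disconnected, some nonempty set $E$ of its words has mass at most $1/2$ under this distribution and contains all these partners of its members. This has probability at most

$$\sum_{E\ne\emptyset}2^{-L|E|}\le(1+2^{-L})^{|\Omega|}-1=e^{-\Omega(L)}.\qquad∎$$

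### A.6 Proof of Theorem 2

Put $\epsilon_1=\epsilon/500$. Suppose that $\mathcal C_k\subseteq S_k$ and that $B_{ik}\ge1-\Delta'$ on $S_k$, where $\Delta'\le\Delta$. Let row $k$ of the matrix $H$ be the $\hat\mu$-weighted mean of $\tilde B_i$ over $S_k$.

**Conditioning.** The absolute row sums of $H-I$ are at most $\kappa=2\Delta'+\epsilon_0\le3\Delta$. Since $\hat\mu(S_l)\ge pa_\vee/2$ and $\sum_i\mu_iB_{ik}\le a_\vee$, its absolute column sums are at most $3/p$. Hence $\|H-I\|\le\sqrt{3\kappa/p}<0.1$, and

$$G_U=H^\top\mathrm{diag}\big(\hat\mu(S_k)/a_\vee\big)H\succeq(p/8)I .$$

By the Neumann series, the entries of $H^{-1}-I$ are at most $2\kappa$ in absolute value.

**Scores.** Let $\Gamma=\tilde BH^{-1}$ and $x=\Gamma z^r$. Then $Ux$ equals $z_k^r$ on $S_k$, as Algorithm 4 requires. Also $\Pi_Ux=x$ and $\mathsf M(x)\preceq2\Sigma_\rho$. With exact projections, the score of $(i,k)$ would be

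$$\Gamma_{ik}+\sum_{l\ne k:\,h_l=h_k}s_ks_l\Gamma_{il}.$$

There are three sources of error.

- The sum over $l$ has mean square at most $2^{-\ell}\|\Gamma_i\|_2^2\le8\cdot2^{-\ell}$.
- Given $(s,h)$, the noise terms of Lemma 1 are independent and centered. They contribute mean square at most $12\cdot2^{-\ell}$.
- The bias terms contribute root mean square at most $\sqrt{12}\,\epsilon/10^4<\epsilon_1/5$.

For a large enough constant in $2^\ell=\Theta(\epsilon^{-2})$, the total root mean square error is at most $\epsilon_1/3$. So with high probability each median is within $\epsilon_1$ of $\Gamma_{ik}$. It is then within $3\epsilon_1$ of $B_i\phi$, where $\phi=H^{-1}e_k$.

**First call.** Lemma 3 allows $\Delta'=\Delta$. We have

$$\phi_k-B_i\phi\ge(1-4\kappa)(1-B_{ik})\ge\tfrac12(1-B_{ik}),$$

and the left side is zero for novel words of topic $k$. So the refinement retains $\mathcal C_k$. Every retained word has $\phi_k-B_i\phi\le12\epsilon_1$, and hence $1-B_{ik}\le24\epsilon_1$.

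**Second call.** We may now take $\Delta'=\min(\Delta,24\epsilon_1)$, so $\kappa\le49\epsilon_1$. Each score is within $3\epsilon_1+2\kappa\le\epsilon/4$ of $B_{ik}$. By Proposition 2, every pair with $B_{ik}\ge\epsilon/2$ is listed. Thresholding at $\epsilon/2$ therefore leaves error at most $\epsilon$, and creates no entry outside the support of $B$.

Claim (a) is immediate. For (b), the matrices $\mathrm{diag}(\hat\mu)\hat B$ and $\beta\,\mathrm{diag}(a)$ differ by at most $1.1s\epsilon$ in entrywise $\ell_1$ norm. For any nonzero $v\ge0$,

$$a_k\big\|v/\|v\|_1-\beta_{\cdot k}\big\|_1\le2\|v-a_k\beta_{\cdot k}\|_1 .$$

Summing over $k$ proves (b).

**Cost.** The numbers of documents used are as follows.

- The frequency estimates use $\tilde O(n_0/\epsilon_0^2)$.
- Algorithm 3 and the clustering use $\tilde O(n_0p^{-O(1)}\lambda^{-2})$.
- The estimation step uses $\tilde O(n_0p^{-5}\lambda^{-2}\epsilon^{-2})$.

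Since $n_0\le3/(N\eta)+K/p$, this gives the stated $M$.

The hulls in Algorithm 3 have diameter $O(p^{-1/2})$. The Frank–Wolfe method computes each squared distance to within $\gamma^2$ in $O(1/(p\gamma^2))$ passes over the word's partners (Clarkson, 2010). These partner lists have total length $\tilde O(Nn_0p^{-O(1)}/\lambda)$, and $d=\tilde O(p^{-O(1)})$. The transforms in Algorithm 4 cost $\tilde O(|\Omega|/\epsilon^2)$, and each listed pair costs $\tilde O(1)$. For a large enough constant $c$, all of these costs are $\tilde O(MN)$. ∎

### A.7 Proof of Proposition 3

Group the topics into pairs. Let $\theta$ choose a uniform pair and give its topics the weights $(1\pm\sqrt\lambda)/2$ in random order. Then $a_k=1/K$ and $R\succeq(\lambda/K)I$.

Give each topic one novel word, of frequency $1/K-\eta$ for topics 1 and 2 and $1/K$ for the others. Add two words of frequency $\eta$, whose rows of $B$ are $(\frac12+t,\frac12-t,0,\dots)$ and $(\frac12-t,\frac12+t,0,\dots)$. For $0\le t\le1/2$, this model satisfies (S) with $p=1/2$.

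For the four words of the first pair of topics, put $d_i=B_{i1}-B_{i2}$. The probability of the document $(i,j)$ is $\frac K2\mu_i\mu_j(1+\lambda d_id_j)$. The probabilities of all other documents do not depend on $t$. The $\chi^2$ divergence from the model with $t=0$ is therefore at most

$$\frac K2\,\lambda^2\cdot2\cdot(2\eta\cdot4t^2)\cdot\frac2K=16\eta\lambda^2t^2 .$$

An $\epsilon$-accurate estimate distinguishes $t=0$ from $t=3\epsilon$. Kullback–Leibler divergence is additive over documents and is at most $\chi^2$. So Pinsker's inequality gives $M=\Omega(1/(\eta\lambda^2\epsilon^2))$. ∎

### A.8 Proof of Theorem 3

**Normalizing the instance.** Start with families of subsets of $[d_0]$, remove duplicates, and put $s=d_0+2$. Add $s$ new elements. Put all of them into every $y$, and enough of them into each $x$ to give it size $s$. Use $2s$ further elements to give each $y$ size $3s$. Containments are unchanged, and the universe now has size $d=d_0+3s$.

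We may assume that at most one $y$ contains a member of $\mathcal X$. To arrange this, keep each $y$ with probability $2^{-j}$, and try every $j\le1+\log_2n$ a constant number of times. In a yes-instance, some trial leaves exactly one such $y$ with probability at least $0.9$. In a no-instance, every trial leaves none. On each trial we take a majority over $O(\log n)$ runs of the algorithm, cut off at its time bound. We answer yes if any trial does.

**The model.** Identify the universe with $\mathbb Z_d$. Form a nonnegative matrix $J$ with $d$ *regular* columns and $d$ *tag* columns. Its rows are the words, of two kinds.

- For each set $x\in\mathcal X\cup\mathcal Y$ and each shift $l\in\mathbb Z_d$, a *set word* has entries $1$ on the regular columns $x+l$ and the entry $1/d$ on tag $l$.
- For each regular column, a *unit word* has a single entry $1$ there.

A document picks a column $m$ with probability $\pi_m$ proportional to its sum. It then draws words in proportion to that column. After $nd^{O(1)}$ preprocessing, each token can be generated in $O(\log W)$ time. Here $W\le(2n+1)d$.

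If $x\subseteq y$, each word of $y$ is the sum of the corresponding word of $x$ and some unit words. Let every other word be the novel word of its own topic. This gives $J=CJ_{\rm nov}$, where $J_{\rm nov}$ consists of the novel rows and $C$ is a zero-one matrix. Normalizing the columns of $C$ gives a separable $\beta$. The prior has at most $2d$ atoms, so $\operatorname{rank}R\le r:=2d$. A non-novel word exists exactly when some $x\subseteq y$.

**The parameters.** Let $|J|$ be the sum of all entries of $J$. Its row sums lie in $[1,d+1]$, so every word has frequency at least $\eta=1/|J|\ge1/(rW)$. There are at most $d$ non-novel words, so $a_k\le(d+1)^2/|J|$. Thus (S) holds with $p=(d+1)^{-2}\ge r^{-2}$. A non-novel word has $\max_kB_{ik}=(s+1/d)/(3s+1/d)\le1/2$.

It remains to verify (P2). Let $\bar J_i$ be row $i$ normalized to sum to one. For novel words $i,j$ of topics $k,l$,

$$\frac{R_{kl}}{a_ka_l}=\sum_m\frac{\bar J_{im}\bar J_{jm}}{\pi_m}.$$

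Because of the shifts, all regular columns have a common probability $\pi_{\rm reg}\le1/d$, and all tag columns have a common probability $\pi_{\rm tag}$. Put

$$t=\frac{\pi_{\rm reg}}{d\,\pi_{\rm tag}}=\frac{1+s|\mathcal X|+3s|\mathcal Y|}{|\mathcal X|+|\mathcal Y|}\in[2,d+1].$$

Let $i$ be a novel set word whose set has size $s_i$. The vector $(\bar J_{im}/\pi_m)_m$ is a multiple of the vector equal to $1$ on its set and $t$ on its tag. The multiplier is $1/(\pi_{\rm reg}(s_i+1/d))\ge1/2$. The inner product of the latter vector with $\bar J_i$ is

$$1+\frac{(t-1)/d}{s_i+1/d}\ge1+\frac1{2d^2}.$$

Its inner product with $\bar J_j$, for any other novel word $j$, is at most $1$. This is clear if $j$ is a unit word or has a different tag. Otherwise the set of $j$ is not contained in the set of $i$, and the inner product is at most $(s_j-1+t/d)/(s_j+1/d)\le1$. So the gap in (P2) is at least $1/(4d^2)=r^{-2}$. If $i$ is a unit word, the gap is at least $1/(2\pi_{\rm reg})\ge1$.

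An algorithm with running time $W^{2-c}r^{O(1)}$, where we may assume $c<1$, would therefore decide set containment in time $n^{2-c}(d_0\log n)^{O(1)}$. This contradicts the hypothesis. ∎
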